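# A Primal-Dual Interior-Point Method for Semidefinite Programming with Bit Complexity Nearly Linear in log(R/ε)

Claude

*Autonomous unpublished manuscript*

## Abstract

To solve a semidefinite program to tolerance $\varepsilon$, an interior-point method takes a number of iterations proportional to $\ell=\log(R/\varepsilon)$, where $R$ bounds the size of a solution. Its Schur complements can become so ill-conditioned that the iterations need numbers whose length is also proportional to $\ell$. To our knowledge, every earlier worst-case bound on the bit complexity that is polynomial in the dimensions is at least quadratic in $\ell$.

We give a deterministic primal-dual method whose bit complexity is nearly linear in $\ell$. For $m$ constraints on matrices of order $n$, it takes $\widetilde O((mn^3+m^2n^2+m^3+n^{3.5})\,\ell)$ bit operations with conventional matrix multiplication. When $m\ge\sqrt n$, this is the cost of a *single* dense iteration in $\ell$-bit arithmetic, up to logarithmic factors. With fast matrix multiplication the bound is $\widetilde O(n^{4.75}\ell)$ for $m\le n^2$.

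The method is also stable. Suppose the data have norm at most one and the optimality conditions have a solution of size at most $R$. Then the output lies within $\varepsilon$ of an exact solution of a problem within $\varepsilon$ of the given one. We do not assume strict feasibility, strict complementarity, nondegeneracy or independent constraints.

Every Newton step is computed with numbers of $O(\log(m+n))$ bits, whatever the tolerance. Longer numbers are only added, multiplied and truncated, on a divide-and-conquer schedule that rests on the scale invariance of the central path.

## 1 Introduction

We consider the semidefinite program (SDP) and its dual,

$$\min\{\,C\bullet X:\ \mathcal AX=b,\ X\succeq0\,\},\qquad \max\{\,b^Ty:\ \mathcal A^Ty+Z=C,\ Z\succeq0\,\}. \tag{1.1}$$

Here $C,A_1,\dots,A_m$ belong to the space $\mathbf S^n$ of real symmetric matrices of order $n$, and $U\bullet V=\mathbf{tr}(U^TV)$. We write $\mathcal AX=(A_i\bullet X)_{i=1}^m$ and $\mathcal A^Ty=\sum_iy_iA_i$. The optimality conditions are

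$$\mathcal AX=b,\qquad \mathcal A^Ty+Z=C,\qquad XZ=0,\qquad X,Z\succeq0. \tag{1.2}$$

### 1.1 Interior-Point Methods and Their Cost

A path-following method gains $\ell$ bits of accuracy in $O(\sqrt n\,\ell)$ iterations. A standard iteration forms and factorizes an $m$-by-$m$ Schur complement. For dense data this takes

$$W_1=mn^\omega+m^{\omega-1}n^2+m^\omega$$

arithmetic operations, up to a constant, where $\omega$ is the exponent of the matrix multiplication algorithm in use.

Jiang, Kathuria, Lee, Padmanabhan and Song [12] and Huang, Jiang, Song, Tao and Zhang [11] spread this cost over many iterations by low-rank updates. Their counts of real arithmetic operations are about $n^{3.5}\ell$ for $m\approx n$ and $n^{4.75}\ell$ for $m$ of order $n^2$. Further progress on the dependence on dimension appears in [23, 25].

### 1.2 Computational Issues

Arithmetic counts ignore the length of the numbers. Gu [10] analyzed the usual search directions in finite precision and found that they can stall far above the unit roundoff when the Newton equations are ill-conditioned. He closed by asking for a method that is as efficient as the existing ones and always numerically stable.

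One can obtain accuracy by lengthening the numbers. De Klerk and Vallentin [5] did so to prove that an interior-point method for the SDP is polynomial in the Turing model. Related analyses are due to Cucker, Peña and Roshchina [4] for second-order cones and to Ghadiri, Peng and Vempala [7] for linear programs. In this approach the word length and the iteration count each contribute a factor $\ell$.

Superlinear convergence [1, 16] can shorten the final phase. Its onset depends on the instance, however, and the central path may turn exponentially many times before then [2]. Iterative refinement [8, 17] reduces the problem to subproblems with a fixed *tolerance*, but it does not make those subproblems well-conditioned.

### 1.3 Main Results

We show that the second factor $\ell$ can be removed. Put

$$W_2=\sqrt n\,(mn^2+m^2n^{\omega-2}+n^3).$$

**Theorem 1.1** *Let $\|\mathcal A\|_2,\|b\|_2,\|C\|_F\le1$, and let $\ell\ge\log_2(m+n)+4$ be an integer. There is a deterministic algorithm that reads $O(\ell)$ bits of each data entry and performs*

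$$\widetilde O\big((W_1+W_2)\,\ell\big)$$

*bit operations. For $m\le n^2$ it can be implemented in $\widetilde O(n^{4.75}\ell)$ bit operations. It returns $X\succ0$, $y$ and $Z\succ0$ with the following properties.*

*(a) If $X^0\succeq0$ satisfies $\mathcal AX^0=b$ and $\mathbf{tr}\,X^0\le2^\ell$, then*

$$\|\mathcal AX-b\|_2\le2^{-\ell}\qquad\text{and}\qquad C\bullet X\le C\bullet X^0+2^{-\ell}.$$

*(b) If (1.2) has a solution with $\mathbf{tr}\,X^*\le2^\ell$ and $\|y^*\|_2\le2^\ell$, then also*

$$\|\mathcal A^Ty+Z-C\|_F,\quad \|XZ\|_F,\quad |C\bullet X-b^Ty|\ \le\ 2^{-\ell}.$$

*In this case (1.2) can be made to hold exactly by changing each of $X$, $Z$, $b$ and $C$ by at most $2^{-\ell}$ in norm.*

The output has order $\ell$ bits per entry, so the dependence on $\ell$ is optimal up to logarithmic factors.

We have $W_2=O(W_1)$ if $\omega=3$ and $m\ge\sqrt n$, and also if $\omega\ge5/2$ and $m\ge n$. In these cases solving the SDP costs about as much as one dense Newton step in $\ell$-bit arithmetic. For $m\approx n$ and for $m$ of order $n^2$, the theorem turns the arithmetic counts of [11, 12] quoted above into counts of bit operations.

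Part (b) includes the residual $XZ$, which Gu proposed to measure in place of the duality gap alone. It answers his question in the sense of asymptotic bit complexity, with mixed precision allowed.

The theorem also gives exact solutions. A linear matrix inequality may have only exponentially long solutions [19]. If the inequality is strict, a solution can be found in time nearly proportional to the length of the shortest one.

**Corollary 1.2** *Suppose that the $A_i$ are integer matrices and that $\sum_iy_iA_i\succ0$ for some integer vector $y$. If the entries of the $A_i$ and of $y$ have at most $L$ bits, then an integer solution can be found in $\widetilde O(n(W_1+W_2)L)$ bit operations, without knowledge of $L$.*

The proof starts from a simple fact. Rescale the problem so that the current iterate is $X=Z=I$ and the Schur complement is the identity. Then the next $k$ bits of progress depend only on the leading $O(k+\log(m+n))$ bits of the rescaled data, and they can be recorded in a new rescaling of the same length. We therefore obtain $k/2$ bits of progress from truncated data, rescale, and obtain the other $k/2$ bits in the same way.

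This pattern of recursion is that of the Lehmer–Knuth–Schönhage algorithm for greatest common divisors [22], which Novocin, Stehlé and Villard [18] carried over to lattice reduction. Rump [21] inverts ill-conditioned matrices by low-precision inversions and accurate products. Several other ingredients are also known:

- Scale invariance is discussed in [10, 24].
- Regularization of the SDP is studied in [6].
- Our Newton step is close to Permenter's geodesic step [20].
- The low-rank updates follow [11, 12], with a binary schedule as in [13] and errors controlled as in [7].

The contribution here is the recursion along the central path and the bit complexity that it yields.

In §2 we bound the sensitivity of a rescaled problem. In §3 we analyze the recursion, and in §4 its base case. In §5 we prove Theorem 1.1 and Corollary 1.2, and in §6 we discuss limitations.

### 1.4 Notation and Conventions

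The space $\mathbf S^n$ carries the Frobenius norm, and $\|\cdot\|_2$ is the Euclidean or operator norm. We put $d=m+n$. The symbol $\widetilde O$ hides powers of $\log d$ and of the logarithm of the precision.

All computed numbers are binary fixed-point numbers. To *truncate to $p$ places* is to discard the bits after the $p$-th binary place. Symmetric matrices are truncated symmetrically. A number or matrix is *short* if its entries have $O(\log d)$ bits. A matrix is *well-conditioned* if it and its inverse have norm $d^{O(1)}$.

We fix $\omega\in(2,3]$ such that a bilinear algorithm multiplies matrices of order $k$ in $O(k^\omega)$ operations. Any $\omega\ge2.373$ qualifies [15]. With fast integer multiplication, the exact product of two such matrices with $p$-bit entries costs $\widetilde O(k^\omega p)$ bit operations.

## 2 The Schur Complement and Rescaled Problems

### 2.1 The Schur Complement

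We work with a slightly larger class of problems. A *problem* is a tuple $\mathcal D=(\mathcal A,B,b,C)$ with $B\in\mathbf R^{m\times m}$. A triple $(X,y,Z)$ is *feasible* for $\mathcal D$ if

$$\mathcal AX+BB^Ty=b,\qquad \mathcal A^Ty+Z=C,\qquad X,Z\succ0. \tag{2.1}$$

The matrix $B$ will let us dispense with a rank assumption on $\mathcal A$. For $X\succ0$ and $\mu>0$, the Schur complement is

$$\mathcal M(X,\mu)=\big(\mathbf{tr}(A_iXA_lX)\big)_{i,l=1}^m+\mu BB^T.$$

For symmetric $U$, the expression $\mathbf{tr}(UXUY)$ is monotone in each of $X,Y\succeq0$. Hence, for $s>0$,

$$X'\succeq sX\ \text{ and }\ \mu'\ge s^2\mu\quad\Longrightarrow\quad \mathcal M(X',\mu')\succeq s^2\mathcal M(X,\mu). \tag{2.2}$$

The *defect* of $\mathcal D$ is

$$\delta(\mathcal D)=\max\big(\|\mathcal M(I,1)-I\|_2,\ \|b-\mathcal AI\|_2,\ \|C-I\|_F\big).$$

If $\delta(\mathcal D)\le1/10$, we define the *base point* of $\mathcal D$ by

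$$y=\mathcal M(I,1)^{-1}(b-\mathcal AI),\qquad X=I+\mathcal A^Ty,\qquad Z=C-\mathcal A^Ty. \tag{2.3}$$

It satisfies $\|y\|_2\le1/9$ and $\|\mathcal A^Ty\|_F\le\sqrt{1.1}/9$. Thus the eigenvalues of $X$ and $Z$ lie in $[1/2,3/2]$, and $X\bullet Z\le9n/4$. Since $\mathcal M(I,1)=\mathcal A\mathcal A^T+BB^T$, the base point is feasible.

### 2.2 Rescalings

A *rescaling* is a tuple $\mathcal T=(G,H,v,\sigma)$ with $G\in\mathbf R^{n\times n}$, $H\in\mathbf R^{m\times m}$, $v\in\mathbf R^m$ and $\sigma>0$. We always write $\mu=\sigma^2$. The rescaled problem $\mathcal{DT}$ has the data

$$A_i'=\sum_lH_{il}\,G^TA_lG,\quad B'=\sigma HB,\quad b'=H(b-BB^Tv),\quad C'=\mu^{-1}G^T(C-\mathcal A^Tv)G. \tag{2.4}$$

Substitution shows that $(\mathcal{DT}_1)\mathcal T_2=\mathcal D(\mathcal T_1\mathcal T_2)$, where

$$\mathcal T_1\mathcal T_2=\big(G_1G_2,\ H_2H_1,\ v_1+\sigma_1^2H_1^Tv_2,\ \sigma_1\sigma_2\big). \tag{2.5}$$

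Both formulas take $O(W_1)$ arithmetic operations. When $\sigma$ is a power of two, they involve no division other than a shift.

Suppose that $G$ and $H$ are nonsingular and that $(X',y',Z')$ is feasible for $\mathcal{DT}$. Then

$$X=GX'G^T,\qquad y=v+\mu H^Ty',\qquad Z=\mu\,G^{-T}Z'G^{-1} \tag{2.6}$$

is feasible for $\mathcal D$, and $X\bullet Z=\mu\,X'\bullet Z'$. Our aim is therefore to find a rescaling with tiny $\sigma$ for which $\mathcal{DT}$ has small defect. By (2.4),

$$\delta(\mathcal{DT})=\max\big(\|H\mathcal M(GG^T,\mu)H^T-I\|_2,\ \|Hr\|_2,\ \|S\|_F\big), \tag{2.7}$$

where

$$r=b-\mathcal A(GG^T)-BB^Tv,\qquad S=\mu^{-1}G^T(C-\mathcal A^Tv)G-I. \tag{2.8}$$

The next lemma bounds the size of such a rescaling by the progress that it makes. No condition number of the SDP appears.

**Lemma 2.1** *Let $\delta(\mathcal D)\le1/10$, $\delta(\mathcal{DT})\le1/10$ and $\sigma\le1$. Then $G$ and $H$ are nonsingular, and*

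$$\|G\|_2^2\le18n,\qquad \|G^{-1}\|_2^2\le18n/\mu,\qquad \|H\|_2\le20n/\mu,\qquad \|v\|_2\le20n.$$

**Proof.** Both $C'$ and $H\mathcal M(GG^T,\mu)H^T$ are positive definite, so $G$ and $H$ are nonsingular. Let $(X_0,y_0,Z_0)$ be the base point of $\mathcal D$. Let $(X_1,y_1,Z_1)$ be the image under (2.6) of the base point $(X',y',Z')$ of $\mathcal{DT}$. By (2.1),

$$(X_1-X_0)\bullet(Z_1-Z_0)=\|B^T(y_1-y_0)\|_2^2.$$

Expanding, and using $X_0,Z_0\succeq I/2$, gives

$$\tfrac12\mathbf{tr}\,X_1+\tfrac12\mathbf{tr}\,Z_1+\|B^T(y_1-y_0)\|_2^2\le X_0\bullet Z_0+X_1\bullet Z_1\le9n/2. \tag{2.9}$$

Since $\mathbf{tr}\,X_1\ge\|G\|_F^2/2$ and $\mathbf{tr}\,Z_1\ge\mu\|G^{-1}\|_F^2/2$, the first two bounds follow.

Next apply (2.2) with $s=\mu/(18n)$. We obtain

$$1.1\,I\succeq H\mathcal M(GG^T,\mu)H^T\succeq0.9\,s^2HH^T,$$

which gives the third bound. Finally, (2.9) implies

$$0.9\,\|y_1-y_0\|_2^2\le\|Z_1-Z_0\|_F^2+\|B^T(y_1-y_0)\|_2^2\le(10.5n)^2+4.5n.$$

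So $\|y_1-y_0\|_2\le12n$, and $v=y_1-\mu H^Ty'$ has norm at most $12n+1/9+20n/9\le20n$. ∎

**Lemma 2.2** *There is an absolute constant $c_0$ with the following property. Under the hypotheses of Lemma 2.1, changing each entry of $\mathcal D$, $G$, $H$ and $v$ by at most $\zeta\le1$ changes $\delta(\mathcal{DT})$ by at most $(d/\sigma)^{c_0}\zeta$.*

**Proof.** Each entry of the three arrays in (2.7) is a sum of $d^{O(1)}$ monomials in the entries of $\mathcal D,G,H,v$. The monomials have degree at most eight and coefficients of magnitude at most $\sigma^{-2}$.

The entries of $\mathcal D$ are at most $2\sqrt n$ in magnitude because $\delta(\mathcal D)\le1/10$. Those of $G,H,v$ are bounded by Lemma 2.1. Hence all first derivatives are at most $(d/\sigma)^{O(1)}$ in magnitude throughout the allowed range, and the mean value theorem applies. ∎

Taking $\mathcal T=(I,I,0,1)$ shows that $\delta(\mathcal D)$ itself changes by at most $d^{c_0}\zeta$.

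## 3 Analysis of the Recursive Method

### 3.1 The Recursive Method

A *stage* is any routine that takes a short problem $\mathcal D$ with $\delta(\mathcal D)\le1/100$ and returns a rescaling $\mathcal T$ with

$$\sigma=1/2\qquad\text{and}\qquad \delta(\mathcal{DT})\le1/200.$$

Thus a stage follows the central path while the duality gap falls by a factor of about four. We construct one in §4.

For $j\ge0$ put

$$\sigma_j=2^{-2^j},\qquad p_j=\lceil c_0(2^j+\log_2d)\rceil+j+10.$$

The precision $p_j$ is chosen so that

$$(d/\sigma_j)^{c_0}\,2^{-p_j}\le2^{-j}/800. \tag{3.1}$$

**Algorithm 3.1** Advance$(j,\mathcal D)$

1. Truncate $\mathcal D$ to $p_j$ places, giving $\widehat{\mathcal D}$.
2. If $j=0$, let $\mathcal T$ be the result of a stage on $\widehat{\mathcal D}$. Otherwise:
   - compute $\mathcal T_1=$ Advance$(j-1,\widehat{\mathcal D})$;
   - form $\widehat{\mathcal D}\mathcal T_1$ exactly by (2.4);
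   - compute $\mathcal T_2=$ Advance$(j-1,\widehat{\mathcal D}\mathcal T_1)$;
   - form $\mathcal T=\mathcal T_1\mathcal T_2$ exactly by (2.5).
3. Truncate the components $G,H,v$ of $\mathcal T$ to $p_j$ places, and return the result $\widehat{\mathcal T}$.

### 3.2 Error Analysis for the Recursive Method

**Theorem 3.1** *If $\delta(\mathcal D)\le(6+2^{-j})/800$, then Algorithm 3.1 returns a rescaling $\widehat{\mathcal T}$ with $\sigma=\sigma_j$ and*

$$\delta(\mathcal D\widehat{\mathcal T})\le(6-2^{-j})/800.$$

*If a stage costs at most $\Gamma$ bit operations, then the total cost is $2^j\Gamma+\widetilde O(2^jW_1)$.*

**Proof.** We use induction on $j$. By Lemma 2.2 and (3.1),

$$\delta(\widehat{\mathcal D})\le(6+2^{1-j})/800.$$

We claim that step 2 produces $\sigma=\sigma_j$ and

$$\delta(\widehat{\mathcal D}\mathcal T)\le(6-2^{1-j})/800. \tag{3.2}$$

For $j=0$ these two bounds are $1/100$ and $1/200$, so the claim is the definition of a stage.

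For $j\ge1$ the induction hypothesis applies to the first call, and gives $\delta(\widehat{\mathcal D}\mathcal T_1)<6/800$. It therefore applies to the second call too. This gives (3.2), with $\sigma=\sigma_{j-1}^2=\sigma_j$.

Now apply Lemma 2.2 to the pair $(\widehat{\mathcal D},\mathcal T)$, and regard $(\mathcal D,\widehat{\mathcal T})$ as its perturbation. By (3.1) the defect rises by at most $2^{-j}/800$, which proves the first assertion.

For the cost, note that Lemma 2.1 bounds the integer parts of the entries of every rescaling. Formulas (2.4) and (2.5) have bounded degree. So all numbers formed by a call at level $i$ have $O(p_i)$ bits, and the call costs $\widetilde O(W_1p_i)$ apart from its subcalls or its stage. There are $2^{j-i}$ calls at level $i$, and $2^{j-i}p_i=O(2^j\log d)$. Summing over the $j+1$ levels and adding the $2^j$ stages gives the bound. ∎

The second subcall starts from the more accurate data $\widehat{\mathcal D}$, not from the truncated data used inside the first. This is why truncation errors do not pile up along the path.

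## 4 Analysis of a Stage

In this section $n\ge4$ is a power of four, and $\mathcal D$ is a short problem with $\delta(\mathcal D)\le1/100$.

### 4.1 The Short-Step Method

A *state* is a triple $(G,v,\mu)$ with $G$ nonsingular and $1/4\le\mu\le1$. Write $X=GG^T$ and $\mathcal M=\mathcal M(X,\mu)$, and define $r$ and $S$ by (2.8). The *proximity* of the state is

$$\beta=\max\big(\|\mathcal M^{-1/2}r\|_2,\ \|S\|_F\big).$$

This is the defect (2.7) for $H=\mathcal M^{-1/2}$. If any choice of $H$ gives a defect $\delta<1$, then $\mathcal M^{-1}\preceq H^TH/(1-\delta)$, and so

$$\beta\le\delta/\sqrt{1-\delta}. \tag{4.1}$$

Let $P$ be a symmetric matrix such that

$$0.9\,\mathcal M^{-1}\preceq P\preceq1.1\,\mathcal M^{-1}. \tag{4.2}$$

The inexact Newton step with the approximate inverse $P$ is

$$\begin{aligned} g&=r+\mathcal A(GSG^T), & w&=Pg, & D&=G^T(\mathcal A^Tw)G-S,\\ G^+&=G(I+D/2), & v^+&=v+\mu w. \end{aligned} \tag{4.3}$$

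Let $N=768\sqrt n$ and $\mu_t=1-t/(1024\sqrt n)$, so that $\mu_N=1/4$.

**Algorithm 4.1** A Stage

1. Set $G_0=I$ and $v_0=0$.
2. For $t=0,\dots,N-1$:
   - obtain a short $P_t$ satisfying (4.2) at the state $(G_t,v_t,\mu_{t+1})$;
   - at that state, compute short approximations $G_{t+1},v_{t+1}$ to $G^+,v^+$, with entrywise error at most $d^{-c}$ for a sufficiently large constant $c$.
3. Compute a short $H$ with $\|H\mathcal M(G_NG_N^T,1/4)H^T-I\|_2\le10^{-3}$. Return $(G_N,H,v_N,1/2)$.

### 4.2 Preliminary Analysis

**Lemma 4.1** *If $\beta\le1/64$ and (4.2) holds, then $\|D\|_F\le4\beta$, and the state $(G^+,v^+,\mu)$ has proximity at most $0.28\,\beta$.*

**Proof.** The map $U\mapsto\mathcal M^{-1/2}\mathcal A(GUG^T)$ has norm at most one, because its product with its adjoint is $I-\mu\mathcal M^{-1/2}BB^T\mathcal M^{-1/2}$. Therefore

$$\|\mathcal M^{-1/2}g\|_2\le2\beta,\qquad \|\mathcal M^{1/2}w\|_2\le2.2\,\beta,\qquad \|D\|_F\le3.2\,\beta.$$

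By (4.3), $\mu^{-1}G^T(C-\mathcal A^Tv^+)G=I-D$. The new residuals are

$$S^+=(I+D/2)(I-D)(I+D/2)-I=-\tfrac34D^2-\tfrac14D^3,$$

$$r^+=(g-\mathcal MPg)-\tfrac14\mathcal A(GD^2G^T).$$

Hence $\|S^+\|_F\le16\beta^2\le\beta/4$ and $\|\mathcal M^{-1/2}r^+\|_2\le0.2\beta+4\beta^2$.

Also $G^+(G^+)^T\succeq(1-2\beta)^2X$. By (2.2), the new Schur complement is at least $(1-2\beta)^4\mathcal M$. Measured with it, the norm of $r^+$ is at most

$$(0.2\beta+4\beta^2)/(1-2\beta)^2\le0.28\,\beta.\qquad∎$$

We also need two standard facts about linear algebra with short numbers. Their proofs are in Appendix A.

**Lemma 4.2** *Fix a constant $c>0$.*

*(a) A short well-conditioned matrix $M$ of order $k\le d$ can be inverted with error $d^{-c}$ in $\widetilde O(k^\omega)$ bit operations. If $M\succ0$, then a short $H$ with $\|HMH^T-I\|_2\le d^{-c}$ can be computed at the same cost.*

*(b) Given a short $F\in\mathbf S^n$, one can compute in $\widetilde O(n^3)$ bit operations, with error $d^{-c}$, an eigendecomposition of a symmetric matrix within $d^{-c}$ of $F$.*

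*Both computations use only short numbers.*

Forming and inverting $\mathcal M$ at every step would give a stage of cost $\widetilde O(\sqrt n\,W_1)$. That already suffices for a bound nearly linear in $\ell$. The next lemma, proved in Appendix B, lowers the cost.

**Lemma 4.3** *Suppose that the iterates $G_t$ are well-conditioned and that $\|D\|_F\le1/16$ at each step. Then each $P_t$ can be computed from $\mathcal D$ and $G_0,\dots,G_t$ with short numbers. The total cost for all $t$ is $\widetilde O(W_1+W_2)$, and it can be made $\widetilde O(n^{4.75})$ if $m\le n^2$.*

### 4.3 Error Analysis for the Short-Step Method

**Theorem 4.4** *Algorithm 4.1 is a stage and uses only short numbers. It costs $\widetilde O(W_1+W_2)$ bit operations, or $\widetilde O(n^{4.75})$ if $m\le n^2$.*

**Proof.** By (4.1), the initial proximity is at most $0.0101$. Suppose that this bound holds at $(G_t,v_t,\mu_t)$.

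Write $\mu_{t+1}=(1-\theta)\mu_t$, where $\theta\le1/(256\sqrt n)$. This change leaves $r$ fixed and replaces $S$ by $(S+\theta I)/(1-\theta)$. The new Schur complement is at least $1-\theta$ times the old one. So the proximity becomes at most

$$(0.0101+\theta\sqrt n)/(1-\theta)<1/64.$$

By Lemma 4.1, the exact step (4.3) reduces it to at most $0.0044$. By Lemma 2.2 and (4.1), the rounded state has proximity at most $0.0046$ if $c$ is large enough.

Lemma 2.1 shows that each $G_t$ in this induction is well-conditioned and that $\|v_t\|_2\le20n$. So Lemma 4.3 supplies the next approximate inverse, and the induction continues.

By (2.2), the final Schur complement is well-conditioned, and Lemma 4.2 supplies $H$. Then $\|Hr\|_2\le\sqrt{1.001}\cdot0.0046$, so the defect (2.7) is below $1/200$.

Apart from the computation of $P_t$, a step takes $O(mn^2+m^2+n^3)$ operations on short numbers. Step 3 costs $\widetilde O(W_1)$. These costs are within the first bound. They are within the second for $m\le n^2$ and $\omega=2.373$. ∎

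## 5 Solving the SDP

### 5.1 Starting and Stopping

Let $\nu$ be the least power of four greater than $n$. Pad $C$ and the $A_i$ with zeros to order $\nu$, and put

$$\tau=4^\ell,\qquad \rho=\tau/\nu,\qquad \gamma=2^{-4\ell}.$$

Let $\mathcal D_*$ be the problem with $m+1$ constraints whose feasibility conditions (2.1) are

$$\mathbf{tr}\,X=\tau,\qquad \mathcal AX+\gamma^2y=b,\qquad y_0I+\mathcal A^Ty+Z=C. \tag{5.1}$$

Thus $B=\mathbf{diag}(0,\gamma I)$. Define the initial rescaling $\mathcal T_*$ by

$$\sigma=2^{8\ell},\qquad G=\sqrt\rho\,I,\qquad H=\mathbf{diag}\Big(\frac1{\rho\sqrt\nu},\ \frac1{\tau^2}I\Big),\qquad v=(-\sigma^2/\rho,\ 0).$$

All of its nonzero entries are signed powers of two, and $\sigma\gamma=\tau^2$. The problem $\mathcal D_*\mathcal T_*$ has the data

$$A_0'=\frac I{\sqrt\nu},\quad b_0'=\sqrt\nu,\quad A_i'=\frac{\rho A_i}{\tau^2},\quad b_i'=\frac{b_i}{\tau^2},\quad B'=\mathbf{diag}(0,I),\quad C'=I+\frac{\rho C}{\sigma^2}.$$

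Its defect is at most $2/\tau$. Since $\ell\ge5$, this is at most $1/512<6/800$. In particular, no factorization of $\mathcal A$ is needed to start.

**Algorithm 5.1** Solving the SDP

1. Let $J$ be the least integer with $2^J\ge14\ell$. Compute $\mathcal T=$ Advance$(J,\mathcal D_*\mathcal T_*)$.
2. Map the base point (2.3) of $\mathcal D_*\mathcal T_*\mathcal T$ to a feasible triple of $\mathcal D_*$ by (2.6). Compute this triple with error $2^{-c\ell}$, for a sufficiently large constant $c$.
3. Return $y$ and the leading $n$-by-$n$ blocks of $X$ and $Z$.

### 5.2 Proofs of the Main Results

**Proof of Theorem 1.1.** We first bound the cost. Theorems 3.1 and 4.4 give the stated bounds for step 1. This step makes $O(\sqrt n\,\ell)$ Newton steps, all with short numbers.

By Lemma 2.1, the components of $\mathcal T_*\mathcal T$ have norm $2^{O(\ell)}$, and so do $G^{-1}$ and $1/\mu$. The matrix to be inverted in (2.3) has the form $I-E$ with $\|E\|_2\le1/10$. Its inverse is

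$$(I+E)(I+E^2)(I+E^4)\cdots.$$

We need $O(\log\ell)$ factors, with all products truncated to $O(\ell)$ places. We obtain $X$ and $(y_0,y)$ from (2.6), and $Z$ from (5.1). Hence step 2 costs $\widetilde O(W_1\ell)$ and reads $O(\ell)$ bits of each data entry.

We now analyze the exact triple of step 2. The rescaling $\mathcal T_*\mathcal T$ has $\sigma\le2^{-6\ell}$, so

$$X\bullet Z\le\tfrac94\nu\,2^{-12\ell}\le2^{-11\ell}. \tag{5.2}$$

Put $\lambda=-y_0$. The matrix $Z$ is block diagonal with trailing block $\lambda I$. Hence $\lambda>0$, and (5.2) holds for the leading blocks of $X$ and $Z$ as well.

Let $X^0$ be as in (a), padded with zeros. By (5.1),

$$C\bullet(X-X^0)=Z\bullet(X-X^0)-\gamma^2\|y\|_2^2-\lambda(\tau-\mathbf{tr}\,X^0).$$

Since $Z\bullet X^0\ge0$ and $\mathbf{tr}\,X^0\le\tau/2$, it follows that

$$C\bullet(X-X^0)+\gamma^2\|y\|_2^2+\lambda\tau/2\le2^{-11\ell}. \tag{5.3}$$

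This gives the objective bound in (a). Moreover $|C\bullet(X-X^0)|\le3\tau/2$, so $\gamma^2\|y\|_2^2\le2\tau$. Therefore

$$\|\mathcal AX-b\|_2=\gamma^2\|y\|_2\le\gamma\sqrt{2\tau}=\sqrt2\cdot2^{-3\ell}.$$

For (b), take $X^0=X^*$. Then

$$C\bullet(X-X^*)=Z^*\bullet X+(y^*)^T(\mathcal AX-b)\ge-\sqrt2\cdot2^{-2\ell},$$

and (5.3) becomes

$$\gamma^2\|y\|_2^2+\lambda\tau/2\le2^{1-2\ell}. \tag{5.4}$$

The dual residual is $\lambda I$, with $\lambda\le2^{2-4\ell}$. The duality gap is

$$C\bullet X-b^Ty=X\bullet Z-\gamma^2\|y\|_2^2-\lambda\tau,$$

which has magnitude at most $2^{2-2\ell}$.

From now on $X$ and $Z$ denote the leading blocks. By (5.4), $\|Z\|_2\le1+\|y\|_2+\lambda\le2^{3\ell+1}$. Hence

$$\|XZ\|_F^2\le\|X\|_2\,\|Z\|_2\,(X\bullet Z)\le2^{1-6\ell}.$$

Let $\bar X$ and $\bar Z$ be the positive and negative parts of $X-Z$. Then $\bar X,\bar Z\succeq0$, $\bar X\bar Z=0$ and $X-\bar X=Z-\bar Z$. Consequently

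$$\|X-\bar X\|_F^2=(X-\bar X)\bullet(Z-\bar Z)\le X\bullet Z\le2^{-11\ell}.$$

The triple $(\bar X,y,\bar Z)$ solves (1.2) exactly for the data $\bar b=\mathcal A\bar X$ and $\bar C=\mathcal A^Ty+\bar Z$. By the residual bounds above, these data are within $2^{-2\ell}$ of $b$ and $C$.

Each required inequality thus holds for the exact triple with a factor of two to spare. That triple has norm $2^{O(\ell)}$, and by (2.6) the eigenvalues of $X$ and $Z$ are at least $2^{-O(\ell)}$. For large enough $c$, the error in step 2 preserves both the inequalities and positive definiteness. ∎

**Proof of Corollary 1.2.** A positive definite integer matrix has determinant at least one. So the smallest eigenvalue of $\sum_iy_iA_i$ is at least $(mn4^L)^{-(n-1)}$.

Divide $\mathcal A$ by a power of two of size $2^{O(L+\log d)}$ so that $\|\mathcal A\|_2\le1$. Take $b=0$ and $C=-\kappa I$, where $\kappa=2^{-\lceil\log_2n\rceil}$. Then (1.2) has a solution in which $X^*=0$ and $y^*$ is a negative multiple of the given $y$, with

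$$\log_2\|y^*\|_2=O(n(L+\log d)).$$

Run Algorithm 5.1, doubling $\ell$ until the output satisfies $\|\mathcal A^Ty+Z-C\|_F<\kappa$. This test can be made exactly. By Theorem 1.1(b), it succeeds for some $\ell=O(n(L+\log d))$. Since $Z\succ0$, success implies $-\mathcal A^Ty\succ0$. Multiplying $-y$ by a power of two gives an integer solution. ∎

## 6 Conclusions and Future Work

Ill-conditioning of the Schur complement does not force an interior-point method to take its steps in high precision. The ill-conditioning builds up gradually along the central path, and it can be absorbed by rescalings computed from short numbers. Applying these rescalings recursively costs about as much as $O(\log\ell)$ iterations at full precision.

The result has limits. The guarantees are normwise and assume a solution of size at most $2^\ell$. They do not bound the distance to the solution set of the unperturbed problem. Rescaling destroys sparsity. We have not optimized the constants, and we report no numerical experiments.

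Theorem 3.1 accepts any stage, and the output of a stage can be checked by evaluating (2.7). A long-step code in hardware arithmetic could therefore be tried first, with Algorithm 4.1 as a safeguard. It would be interesting to know whether the methods of [23, 25] can be made into stages, which would improve the dependence on dimension. A harder question is whether a bound nearly linear in $\ell$ is compatible with sparse data.

## Appendix

### A Proof of Lemma 4.2

(a) Let $d^{-a}I\preceq M\preceq d^aI$. Start with $H=hI$, where $h$ is a power of two and $d^{-a}/4\le h^2\le d^{-a}$. Repeat the Newton–Schulz step

$$H\leftarrow\tfrac12(3I-HMH^T)H,$$

truncating to $O(\log d)$ places each time.

An exact step maps each eigenvalue $x$ of $HMH^T$ to $f(x)=x(3-x)^2/4$. On $[0,2]$ we have

$$0\le1-f(x)=(1-x)^2(4-x)/4\le(1-x)^2,$$

and on $[0,1/2]$ we have $f(x)\ge25x/16$.

As long as $HMH^T\preceq2I$, we have $\|H\|_2=d^{O(1)}$. Truncation then moves the eigenvalues by at most $d^{-c'}$, where $c'$ is a constant of our choice. The eigenvalues start in $[d^{-2a}/4,1]$. For large $c'$, those below $1/2$ grow by a factor of at least $3/2$ per step, and the others approach one quadratically up to the truncation error. So $O(\log d)$ steps suffice.

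The matrix $H^TH$ then approximates $M^{-1}$. For a general $M$, use $M^{-1}=(M^TM)^{-1}M^T$.

(b) Use the classical Jacobi method [9, Ch. 8]. A rotation that annihilates the largest off-diagonal entry multiplies the off-diagonal sum of squares by at most $1-2/n^2$. So $O(n^2\log d)$ rotations suffice. Each changes $O(n)$ entries, and a priority queue finds the next pivot.

Each computed update is an exact orthogonal similarity plus a truncation error. These errors add without amplification, as do the errors in the accumulated product of the rotations. Thus $O(\log d)$ places suffice. ∎

### B Proof of Lemma 4.3

For $X,Y\succ0$, define

$$\mathrm{dist}_F(X,Y)=\|\log(X^{-1/2}YX^{-1/2})\|_F,$$

and define $\mathrm{dist}_2$ in the same way with the operator norm. Both are metrics, and both are invariant under congruence [3, Ch. 6].

Let $X_t=G_tG_t^T$. An exact step has length $\|2\log(I+D/2)\|_F\le1/8$. Allowing for rounding, we get

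$$\mathrm{dist}_F(X_t,X_{t+1})\le1. \tag{B.1}$$

We construct short approximations $\widetilde X_t$ and $\widetilde\mu_t$, the exact matrix $\widetilde{\mathcal M}_t=\mathcal M(\widetilde X_t,\widetilde\mu_t)$, and its approximate inverse $P_t$.

If $\sqrt n$ divides $t$, we put $\widetilde X_t=X_t$ and $\widetilde\mu_t=\mu_t$, and compute $\widetilde{\mathcal M}_t$ and $P_t$ directly. This happens $O(1)$ times and costs $\widetilde O(W_1)$.

Otherwise, let $2^j$ be the largest power of two dividing $t$. We update the quantities stored at time $s=t-2^j$, and keep $\widetilde\mu_t=\widetilde\mu_s$. Each $t$ is linked to a direct computation by a chain of at most $\frac12\log_2n$ updates.

**The approximate iterate.** Let $\eta=1/(100\log_2n)$, and consider the eigendecomposition

$$G_s^{-1}X_tG_s^{-T}=\sum_i\lambda_iq_iq_i^T.$$

By (B.1), $\sum_i(\log\lambda_i)^2\le4^j$. So the set $\mathcal I=\{i:|\log\lambda_i|>\eta\}$ has at most $4^j/\eta^2$ elements.

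Let $V_1$ and $Y$ have the columns $(\sqrt{\lambda_i}-1)G_sq_i$ and $G_s^{-T}q_i$, respectively, for $i\in\mathcal I$. Put $U=I+V_1Y^T$. Then

$$UX_sU^T=G_s\Big(I+\sum_{i\in\mathcal I}(\lambda_i-1)q_iq_i^T\Big)G_s^T,$$

so $\mathrm{dist}_2(UX_sU^T,X_t)\le\eta$. By congruence invariance,

$$\mathrm{dist}_2(U\widetilde X_sU^T,X_t)\le\mathrm{dist}_2(\widetilde X_s,X_s)+\eta. \tag{B.2}$$

With $V_2=\widetilde X_sY+\frac12V_1Y^T\widetilde X_sY$, we have

$$U\widetilde X_sU^T=\widetilde X_s+V_1V_2^T+V_2V_1^T. \tag{B.3}$$

In the computation we take the eigendecomposition from Lemma 4.2 and round $V_1$ and $V_2$ to short matrices. We then *define* $\widetilde X_t$ as the exact value of the right-hand side of (B.3).

All matrices involved have norm $d^{O(1)}$, and $G_s$, $X_t$ and $\widetilde X_s$ are well-conditioned. So errors of size $d^{-c}$, with $c$ large, at worst replace $\eta$ by $2\eta$ in (B.2). The number of columns of $V_1$ and $V_2$ is at most

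$$k_j=\min\big(n,\ \lceil4^{j+1}/\eta^2\rceil\big).$$

Summing along the chain gives $\mathrm{dist}_2(\widetilde X_t,X_t)\le1/100$. Also $1-1/256\le\mu_{t+1}/\widetilde\mu_t\le1$. By (2.2),

$$e^{-0.02}\,\mathcal M(X_t,\mu_{t+1})\preceq\widetilde{\mathcal M}_t\preceq e^{0.02}\,\mathcal M(X_t,\mu_{t+1}). \tag{B.4}$$

In particular, $\widetilde{\mathcal M}_t$ is well-conditioned.

**The approximate inverse.** The bilinear form $\mathbf{tr}(A_iXA_lY)$ is symmetric in $X,Y\in\mathbf S^n$. Therefore

$$(\widetilde{\mathcal M}_t-\widetilde{\mathcal M}_s)_{il}=\big(A_i\,[V_1\ V_2]\big)\bullet\big((\widetilde X_t+\widetilde X_s)\,A_l\,[V_2\ V_1]\big).$$

This is an exact factorization $\widetilde{\mathcal M}_t-\widetilde{\mathcal M}_s=\mathcal U\mathcal V^T$ into short matrices with $q\le2nk_j$ columns.

We maintain $\|P_t^{-1}-\widetilde{\mathcal M}_t\|_2\le(t+1)d^{-c}$ for a large constant $c$. Together with (B.4), this gives (4.2).

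If $q\ge m$, we invert $\widetilde{\mathcal M}_t$ by Lemma 4.2. If $q<m$, we use the Woodbury formula

$$P^\sharp=(P_s^{-1}+\mathcal U\mathcal V^T)^{-1}=P_s-P_s\,\mathcal UK^{-1}\mathcal V^TP_s,\qquad K=I+\mathcal V^TP_s\,\mathcal U.$$

The matrix $P^\sharp$ is symmetric and well-conditioned, because

$$(P^\sharp)^{-1}-\widetilde{\mathcal M}_t=P_s^{-1}-\widetilde{\mathcal M}_s.$$

The matrix $K$ is well-conditioned too, since $K^{-1}=I-\mathcal V^TP^\sharp\mathcal U$. By Lemma 4.2 we can compute a short symmetric $P_t$ so close to $P^\sharp$ that $\|P_t^{-1}-(P^\sharp)^{-1}\|_2\le d^{-c}$. This preserves the invariant.

**The cost.** The work on $n$-by-$n$ matrices totals $\widetilde O(n^{3.5})$.

Fix one of the $O(\log n)$ values of $j$, and write $k=k_j$. There are $O(\sqrt n/2^j)=\widetilde O(\sqrt{n/k})$ updates with this $j$. Partitioning the factors into square blocks shows that each costs

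$$\widetilde O\big(mn^2k^{\omega-2}+m^2(nk)^{\omega-2}+m^{\omega-1}nk\big).$$

The first term pays for forming $\mathcal U$ and $\mathcal V$. The other two cover the cases $q<m$ and $q\ge m$.

After multiplication by $\sqrt{n/k}$, each term is a power of $k$ times a fixed factor, so it is largest at $k=1$ or $k=n$. Since $m^2n^{2\omega-4}\le m^{\omega-1}n^2+m^\omega$, the total is $\widetilde O(W_1+W_2)$.

Finally, let $m\le n^2$ and $\omega=2.373$. Forming the factors costs $\widetilde O(n^{4.5})$ in total. The rest of an update consists of $\widetilde O(1)$ products whose three dimensions are at most $n^2$, $n^2$ and $2nk$, in some order.

Partition these matrices into blocks of order $k^2$. The block dimensions are then $O(a^2)$, $O(a^2)$ and $O(a)$, where $a=n/k$. By Le Gall's bound [14], a bilinear algorithm computes a product with these dimensions in $O(a^{4.1})$ operations. Each block operation costs $\widetilde O(k^{4.746})$. The total for this $j$ is

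$$\widetilde O\big((n/k)^{4.6}\,k^{4.746}\big)=\widetilde O(n^{4.75}).\qquad∎$$
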